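\documentclass[11pt]{amsart}

\usepackage[left=3cm, right=3cm, top=3cm, bottom=4cm]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\renewcommand{\phi}{\varphi}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\DeclareMathOperator{\trace}{Tr}
\DeclareMathOperator{\Hess}{Hess}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\M}{\mathcal{M}}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\title[The Laplace transform of Brownian pure states]{A short proof of the Laplace transform equation for Brownian random pure states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A Brownian motion on the unitary group $\U_N$, applied to a unit vector of $\C^N$, produces a random pure state. Nechita and Pellegrini showed that the Laplace transform of the squared moduli of its coordinates solves a linear partial differential equation. We give a simpler proof, valid for every dimension, every initial state and all complex values of the Laplace variable. It uses neither the stochastic equations of the squared moduli nor their brackets. At a unit vector $z$, the generator of the state is a multiple of the Euclidean Laplacian, up to derivatives along the line $\C z$. The equation then follows by differentiating $s\mapsto e^{as^2}$ twice.
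\end{abstract}

\maketitle

\section{Introduction}

A uniformly distributed unit vector of $\C^N$ models a quantum state about which nothing is known. To model partial knowledge, Nechita and Pellegrini \cite{NP} let a given state $\psi$ evolve under a unitary Brownian motion. The resulting state $\psi_t$ has measurement probabilities $p_t^j=|\psi_t^j|^2$. The main theorem of their paper \cite[Theorem 4.1]{NP} is a partial differential equation for the Laplace transform of $(p_t^1,\ldots,p_t^N)$, from which they derive marginals, moments and covariances.

Their proof has two stages. The first \cite[Section 2.4]{NP} determines the dynamics of the probabilities. The It\^o product rule, applied to the entries of the unitary Brownian motion and to their conjugates, gives the drift $1/N-p^j_t$ of $p^j_t$, and a martingale part made of two sums over entries of the noise. The product of two such martingale parts consists of four double sums, whose contraction gives the brackets
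\begin{equation}\label{eq:old}
d\langle\!\langle p^j,p^k\rangle\!\rangle_t=\frac2N\big(\delta_{jk}p^j_t-p^j_tp^k_t\big)\,dt.
\end{equation}
The second stage inserts these expressions into It\^o's formula for $\exp\sum_j\lambda_jp^j_t$.

The process $(p_t)$ has since been studied as a Jacobi diffusion on the simplex. Demni \cite{Dem} computed densities by means of spherical harmonics, and also obtained the Jacobi operator from the equation of \cite{NP}. Baudoin, Demni, Kuijper and Wang \cite[Theorem 3.5]{BDKW} derived this operator directly, by It\^o calculus in affine coordinates on a flag manifold. Matrix-valued versions are treated by Li \cite{Li} and Kuijper \cite{Kui}. The equation of \cite{NP} can be recovered by applying the Jacobi operator to an exponential, but this again starts from the drift and the diffusion matrix of the probabilities. Among the earlier derivations that we know, the original one is the shortest.

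In this note we remove the first stage. We work with the state itself, viewed as a point of $\R^{2N}$, for two reasons. The noise acting on the state is isotropic, except along the complex line through the state. Moreover, the function to be averaged is a product of one-variable Gaussian functions, and so is its restriction to that line. One application of It\^o's formula is therefore enough, and no bracket and no mixed derivative in the state variables has to be computed. In particular, \eqref{eq:old} is not used. We take from \cite{NP} only the setting and the closing step of differentiating under the expectation.

The ingredients are classical. Reading an invariant matrix noise in a basis adapted to the current position goes back at least to Dyson \cite{Dys}. The isotropy of the motion that this noise induces on pure states is well known, see for instance \cite{Kry}. Lemma \ref{lem:generator} below is an analogue of the usual formula for the spherical Laplacian as the Euclidean Laplacian minus its radial part. Our contribution is the shortcut that these facts provide.

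Section \ref{sec:ubm} recalls the definition of the unitary Brownian motion. The proof consists of a lemma on the generator of the state, in Section \ref{sec:states}, and of its application in Section \ref{sec:PDE}. Section \ref{sec:observables}, which is not needed for the main theorem, extends the equation to arbitrary observables.

\bigskip

We close this introduction with our notation. The canonical basis of $\C^N$ is $(e_1,\ldots,e_N)$, and $\langle a,b\rangle=\sum_ja_jb_j$ is the \emph{bilinear} pairing. We identify $\C^N$ with the Euclidean space $\R^{2N}$ through $z_j=x_j+iy_j$. For a function $f:\C^N\to\C$, smooth in the real sense, we set
\[
D_vf(z)=\frac{d}{ds}\Big|_{s=0}f(z+sv),\qquad D_v^2f(z)=\frac{d^2}{ds^2}\Big|_{s=0}f(z+sv).
\]
Thus the direction $v$ is kept fixed, even when $v=z$ or $v=iz$. The Euclidean Laplacian is $\Delta=\sum_vD_v^2$, where $v$ runs over any orthonormal basis of $\R^{2N}$.

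\section{Unitary Brownian Motion}\label{sec:ubm}

Let $N\geq1$, and let $(H_t)$ be the standard Brownian motion on the space of $N\times N$ Hermitian matrices, for the scalar product $N\trace(XY)$. This means that the diagonal entries of $H_t$, and the real and imaginary parts of the entries below the diagonal, are independent real Brownian motions. Their variance is $t/N$ on the diagonal and $t/(2N)$ below it. Conjugation by a fixed unitary matrix $W$ preserves the scalar product, so $WH_tW^*$ and $H_t$ have the same law.

The unitary Brownian motion started at $U_0\in\U_N$ is the $\U_N$-valued process solving the It\^o equation
\begin{equation}\label{eq:ubm}
dU_t=i\,(dH_t)\,U_t-\frac12U_t\,dt.
\end{equation}
The matrix $U_0$ is arbitrary. It may be random, provided that it is independent of $(H_t)$.

\section{Random Pure States and Their Generator}\label{sec:states}

The random pure state at time $t$ is the unit vector $\psi_t=U_te_1$, with coordinates $\psi^j_t=U_t^{j1}$. Every initial state arises from a suitable $U_0$. By \eqref{eq:ubm}, we have $d\psi_t=i(dH_t)\psi_t-\frac12\psi_t\,dt$. At a point $z$, this diffusion has drift $-z/2$, and its diffusion matrix is the covariance matrix of the Gaussian vector $iH_1z\in\R^{2N}$. For smooth $f$, It\^o's formula therefore gives
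\begin{equation}\label{eq:ito}
\frac{d}{dt}\E f(\psi_t)=\E\,Lf(\psi_t),\qquad\text{where}\qquad Lf(z)=\frac12\,\E\big[D^2_{iH_1z}f(z)\big]-\frac12D_zf(z).
\end{equation}
Indeed, $(\psi_t)$ is continuous and stays on the compact unit sphere, so the stochastic integral has mean zero and $t\mapsto\E\,Lf(\psi_t)$ is continuous. At $t=0$, the derivative is taken from the right.

\begin{lem}\label{lem:generator}
For every smooth function $f$ and every unit vector $z$,
\begin{equation}\label{eq:generator}
Lf(z)=\frac1{4N}\big(\Delta-D_z^2+D_{iz}^2\big)f(z)-\frac12D_zf(z).
\end{equation}
\end{lem}

\begin{proof}
Let $W$ be a unitary matrix with columns $u_1=z,u_2,\ldots,u_N$. Then $iH_1z$ has the same law as
\[
iWH_1W^*z=iWH_1e_1=\sum_{j=1}^NH_1^{j1}\,iu_j.
\]
In the orthonormal basis $(z,iz,u_2,iu_2,\ldots,u_N,iu_N)$ of $\R^{2N}$, the coordinates of this vector are, up to sign, the imaginary and real parts of the entries $H_1^{j1}$. They are independent and centered. All have variance $1/(2N)$, except the first two, whose variances are $0$ and $1/N$. Hence $\E\big[D^2_{iH_1z}f(z)\big]=\frac1{2N}\big(\Delta-D_z^2+D_{iz}^2\big)f(z)$.
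\end{proof}

\section{PDE for the Laplace Transform}\label{sec:PDE}

For $\lambda\in\C^N$ and $t\geq0$, let
\[
\phi(\lambda;t)=\E\exp\sum_{j=1}^N\lambda_j|U_t^{j1}|^2.
\]
Since $|U_t^{j1}|\leq1$, this function is entire in $\lambda$, and its $\lambda$-derivatives may be taken under the expectation. We can now prove the theorem of Nechita and Pellegrini.

\begin{thm}[{\cite[Theorem 4.1]{NP}}]\label{thm:main}
Let $(U_t)$ be a unitary Brownian motion as in Section \ref{sec:ubm}. For all $\lambda\in\C^N$ and $t\geq0$,
\begin{equation}\label{eq:main}
\partial_t\phi=\frac{\sum_{j=1}^N\lambda_j}{N}\,\phi+\Big\langle\frac{\lambda^2}{N}-\lambda,\nabla_\lambda\phi\Big\rangle-\frac1N\big\langle\lambda,\Hess_\lambda(\phi)\,\lambda\big\rangle,
\end{equation}
where $\lambda^2=(\lambda_1^2,\ldots,\lambda_N^2)$.
\end{thm}

\begin{proof}
Put $q(z)=\sum_j\lambda_j|z_j|^2$ and $f=e^q$, so that $\phi=\E f(\psi_t)$. For $a\in\C$, the function $g_a(s)=e^{as^2}$ satisfies
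\[
g_a'=2as\,g_a,\qquad g_a''=(2a+4a^2s^2)\,g_a.
\]
From $f(z)=\prod_jg_{\lambda_j}(x_j)g_{\lambda_j}(y_j)$, we get
\begin{equation}\label{eq:flat}
\Delta f=4\sum_{j=1}^N\big(\lambda_j+\lambda_j^2|z_j|^2\big)f.
\end{equation}
From $f(xz+y\,iz)=g_{q(z)}(x)\,g_{q(z)}(y)$, differentiated at $(x,y)=(1,0)$, we get
\begin{equation}\label{eq:line}
D_zf=2qf,\qquad \big(D_z^2-D_{iz}^2\big)f=4q^2f.
\end{equation}
By \eqref{eq:ito} and \eqref{eq:generator}, it follows that
\[
\partial_t\phi=\E\bigg[\Big(\frac1N\sum_{j=1}^N\big(\lambda_j+\lambda_j^2|\psi_t^j|^2\big)-q(\psi_t)-\frac{q(\psi_t)^2}{N}\Big)f(\psi_t)\bigg].
\]
Under the expectation, $\partial_{\lambda_j}$ multiplies $f(\psi_t)$ by $|\psi_t^j|^2$. The factors $\sum_j\lambda_j^2|\psi_t^j|^2$, $q(\psi_t)$ and $q(\psi_t)^2$ thus give $\langle\lambda^2,\nabla_\lambda\phi\rangle$, $\langle\lambda,\nabla_\lambda\phi\rangle$ and $\langle\lambda,\Hess_\lambda(\phi)\lambda\rangle$ respectively. This is \eqref{eq:main}.
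\end{proof}

\section{Averages of General Observables}\label{sec:observables}

Theorem \ref{thm:main} concerns observables which are diagonal in the canonical basis. Only one line of the proof has to change in order to cover all of them. For $A\in\M_N(\C)$, let
\[
\Phi(A;t)=\E\exp(\psi_t^*A\psi_t).
\]
This is the Laplace transform of the whole density matrix $\psi_t\psi_t^*$. We write $\Phi'$ and $\Phi''$ for its first and second differentials with respect to $A$.

\begin{prop}\label{prop:matrix}
Let $(\psi_t)$ be as in Section \ref{sec:states}. For all $A\in\M_N(\C)$ and $t\geq0$,
\begin{equation}\label{eq:matrix}
\partial_t\Phi=\frac{\trace A}{N}\,\Phi+\Phi'\Big[\frac{A^2}{N}-A\Big]-\frac1N\,\Phi''[A,A].
\end{equation}
\end{prop}

\begin{proof}
Take $q(z)=z^*Az$ and $f=e^q$. Formula \eqref{eq:line} still holds, because $q(wz)=|w|^2q(z)$ for $w\in\C$. Since $\Delta=4\sum_j\partial_{z_j}\partial_{\bar z_j}$, formula \eqref{eq:flat} becomes
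\[
\Delta f=4\sum_{j=1}^N\partial_{z_j}\big((Az)_jf\big)=4\big(\trace A+z^*A^2z\big)f.
\]
We conclude from \eqref{eq:ito} and \eqref{eq:generator} as before, since differentiation with respect to $A$ in the direction $B$ multiplies $f(\psi_t)$ by $\psi_t^*B\psi_t$.
\end{proof}

For example, let $m(t)=\E[\psi_t^*A\psi_t]$. The terms of degree one in $A$ in \eqref{eq:matrix} give $m'=\trace(A)/N-m$, so that
\[
m(t)=e^{-t}\,m(0)+(1-e^{-t})\,\frac{\trace A}{N}.
\]
This is \cite[Lemma 5.4]{NP}, which is obtained there by a separate It\^o computation.

\end{document}
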